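# Probing Schedules That Are Optimal to Within a Fraction of One Probe

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Schedule Optimization* problem of Mahmoody, Kornaropoulos and Upfal, a monitor probes $c$ of $n$ nodes per step and minimizes the expected number of undiscovered items. They gave a deterministic $(3+(c-1)/c)$-approximation and a randomized $(2+(c-1)/c)$-approximation. Work on data broadcast gives an approximation scheme when $c$ is a constant.

We give a deterministic $(1+\varepsilon/c)$-approximation for every $c$. Its running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length. Ratio $1+1/(c\log^{\alpha}n)$ is therefore achievable in polynomial time for some $\alpha>0$, and we show that it is not achievable for every $\alpha$ unless NP has subexponential algorithms. We also obtain an adaptive schedule that starts with no information and attains the optimal cost over all schedules.

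## 1 Introduction

We revisit the Schedule Optimization problem of [13]. Each of $n$ nodes produces items at random, and an item stays hidden until its node is probed. Only $c$ probes are available in each step, and the objective is the long-run expected number of hidden items.

We are especially interested in systems where $c$ is large.

*Crawling and Monitoring.* An aggregator may follow millions of feeds through thousands of parallel connections. A schedule within one percent of the optimum can then waste the equivalent of dozens of connections.

*Broadcast and Status Updates.* The same objective measures waiting time in broadcast over $c$ channels, and weighted age of information over $c$ reliable channels. Here too it is natural to compare the loss of a schedule with the value of one channel.

### 1.1 Our Contribution

We start from a Lagrangian lower bound, which assigns a price $\lambda^*\le \mathrm{OPT}/c$ to one probe per step. A simple schedule exceeds this bound by $O(\lambda^*)$ and so has ratio $1+O(1/c)$ (Theorem 2). The bound can itself be $\Omega(\lambda^*)$ below the optimum.

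Our main result passes this barrier. For every $c$ we compute a schedule of cost at most
$$\mathrm{OPT}+\varepsilon\lambda^*\le(1+\varepsilon/c)\,\mathrm{OPT}$$
in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial (Theorem 3). Running an ordinary approximation scheme with accuracy $\varepsilon/c$ would put $c$ in the exponent. We instead prove a dichotomy. Either the lower bound is almost attained, or all but $2^{\mathrm{poly}(1/\varepsilon)}$ of the $c$ probes can be committed to plain round robins.

The resulting polynomial-time ratio $1+1/(c\log^\alpha n)$ is best possible up to the value of $\alpha$, unless NP has subexponential algorithms (Theorem 4). We do not determine the best $\alpha$, and the constants in Theorem 3 are far too large for practical use.

Finally, the adaptive algorithm of [13] approaches the best memoryless schedule, which can cost almost twice the optimum. Combining its estimation idea with Theorem 3 removes this factor (Theorem 5).

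## 2 Related Work

*Data Broadcast and Maintenance Scheduling.* Up to an additive term independent of the schedule, our problem is unit-length data broadcast without transmission costs. Ammar and Wong [1] gave the square-root lower bound, and Anily, Glass and Hassin [2] studied the maintenance formulation. Bar-Noy, Bhatia, Naor and Schieber [3] obtained ratio $9/8$. The closest work, and the best earlier guarantee we know, is the $(1+\varepsilon)$-approximation of Kenyon, Schabanel and Young [8] for $c=O(1)$.

We borrow two ideas from [8]: separating frequent from rare nodes by a negligible middle class, and assembling a short schedule from random windows of a near-optimal one. Scale separation also appears in [9,10]. In [8], all frequent nodes are reset between windows, which is unaffordable when their number is unbounded. Our main new step, Lemma 9, joins windows without such a reset.

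*Restless Bandits.* Our lower bound is Whittle's relaxation [15]. Asymptotic optimality with respect to it is studied for age of information in [12]. Gaps of order $1/\sqrt n$ and $1/n$ for weakly coupled decision processes are studied in [16] and [7]. Comparison with this relaxation cannot prove Theorem 3 (see Section 4.4).

*Pinwheel Scheduling.* Kleinberg and Mishra [10] proved dense pinwheel scheduling NP-hard and deduced hardness of related problems. Theorem 4 is a deduction of the same kind from the strong NP-hardness theorem of Kobayashi, Lin and Swernofsky [11].

We also use variants of known tools: low-discrepancy sequences [14], perfectly periodic rounding [4], determinant bounds as in integer programming proximity [5], and exponential histograms [6]. We prove the versions we need.

## 3 Model and Problem Definition

Node $i$ generates a Bernoulli or Poisson number of items with mean $\pi_i>0$ in each step, independently of other nodes and steps. We call $\pi_i$ its *weight*, put $\Pi=\sum_i\pi_i$, and write $\langle\pi\rangle$ for the binary length of the rational input. We assume $c<n$, since otherwise the problem is trivial.

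**Definition 1 (Schedule).** A *$c$-schedule* has $c$ *slots* in each step, each of which probes a node or is idle. It is *cyclic* if it is deterministic, periodic, and probes every node.

The *age* $\tau_i(t)$ is the time since the last probe of $i$ before step $t$, with all nodes regarded as probed at time $0$. The expected number of hidden items at $i$ is $\pi_i\mathbb E[\tau_i(t)]$ [13, Eq. (1)].

**Definition 2 (Cost).** The cost of a schedule is
$$\mathrm{cost}(\mathcal S)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\pi_i\,\mathbb E[\tau_i(t)].$$
OPT is its infimum over all $c$-schedules, including random ones.

**Definition 3 (Approximation).** An algorithm has *ratio* $\rho$ if it returns a description of a cyclic schedule $\mathcal S$ and a number $V$ with $\mathrm{cost}(\mathcal S)\le V\le\rho\,\mathrm{OPT}$. The probes of step $t$ must be computable in time polynomial in the description length and $\log t$.

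We extend cyclic schedules to all integer times. Consecutive probes of a node at times $t'\le t''$ form a *gap* of length $t''-t'$, which *covers* the steps $t'+1,\dots,t''$. A gap of length $0$ is a repeated probe and can be replaced by an idle slot. The *rate* of a quantity is its total over one cycle divided by the cycle length. A gap of length $\ell$ at node $i$ costs
$$b_i(\ell)=\pi_i\,\ell(\ell+1)/2,$$
and the cost of a cyclic schedule is the rate of these gap costs.

**Lemma 1.** *Suppose a sequence of $T$ steps has total cost $V$. Append $n$ steps that probe $1,\dots,n$, and repeat. The resulting schedule costs at most $(\sqrt V+n\sqrt{2\Pi})^2/T$. In particular, OPT is the infimum over cyclic schedules.*

*Proof.* Let $m_i$ be the largest age of $i$ in the $T$ steps. Then $\sum_i\pi_im_i^2\le2V$, so $\sum_i\pi_im_i\le\sqrt{2V\Pi}$. In each repetition, the age of $i$ is raised by at most $n$ until its first probe, which affects at most $m_i$ steps. In the appended steps its age is at most $m_i+n$. The extra cost is thus at most $2n\sqrt{2V\Pi}+n^2\Pi$. For the last claim, apply this to a cheapest realization of a long prefix of any schedule. ∎

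We use the following form of [13, Lemma 2].

**Power-of-two packing.** If the $g_i$ are powers of two and $\sum_i1/g_i\le m$ for an integer $m$, then some $m$-schedule probes each $i$ exactly every $g_i$ steps. It is found in polynomial time by allotting residue classes in increasing order of $g_i$.

## 4 Results

We begin with the lower bound and the simple schedule, and then prove the main theorem. Hardness and the adaptive schedule follow. All constants in $O(\cdot)$ are absolute.

### 4.1 Lower Bound on Optimal Cost

Fix a price $\lambda>0$. The *period* $k_i$ of node $i$ is the least integer $k\ge1$ with $b_i(k)\ge\lambda$. Put $\mu_i=(b_i(k_i)+\lambda)/k_i$. The *penalty* of a gap of length $\ell$ is
$$r_i(\ell)=b_i(\ell)+\lambda-\mu_i\ell=\frac{\pi_i}2(\ell-k_i)(\ell-\kappa_i),\qquad \kappa_i=\frac{2\lambda}{\pi_ik_i}\in(k_i-1,k_i+1]. \tag{1}$$
It is nonnegative at every integer. Summing (1) over a cycle gives
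$$\mathrm{cost}(\mathcal S)=\underbrace{\sum_i\mu_i-\lambda c}_{\mathrm{LB}(\lambda)}+\lambda\cdot(\text{rate of idle slots})+(\text{rate of penalties}). \tag{2}$$
We call the sum of the last two terms the *excess* of $\mathcal S$.

The sum $\sum_i1/k_i$ is a nonincreasing, left-continuous function of $\lambda$. Let $\lambda^*$ be the largest price at which it is at least $c$. This price has the form $b_i(k)$ and is found in polynomial time by binary search.

**Theorem 1.** $\mathrm{OPT}\ge\mathrm{LB}(\lambda^*)\ge\lambda^*c$.

*Proof.* The first inequality follows from (2) and Lemma 1. For the second, $\mu_i\ge2\lambda^*/k_i$ and $\sum_i1/k_i\ge c$. ∎

Just above $\lambda^*$, the nodes with $b_i(k_i)=\lambda^*$ move to period $k_i+1$. Moving them continuously, one at a time, gives *target periods* $p_i\in[k_i,k_i+1]$ with
$$\sum_i1/p_i=c,\qquad r_i(\lfloor p_i\rfloor)=r_i(\lceil p_i\rceil)=0.$$
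At most one $p_i$ is not an integer. We call $1/p_i$ the *frequency* of $i$.

From now on the weights are scaled so that the price in use is $1$. A node is *heavy* if $\pi_i>4$, and *light* otherwise. We drop node indices when convenient.

**Lemma 2.** *At price 1, the function $r$ is convex and $r(0)=1$. Moreover:*

(a) *Heavy nodes have $k=1$. Light nodes have $1\le\pi k^2\le4$ and $\mu=O(1/k)$.*

(b) *We have $r(\ell)\le\frac\pi2(|\ell-k|+1)^2$. If $\ell>4k$, or the node is heavy and $\ell\ge2$, then $r(\ell)\ge\pi\ell^2/6$. Hence $\pi\ell^2=O(1+r(\ell))$ for light nodes.*

(c) *If $r(p)=0$ for an integer $p\ge1$, then $r(p+1)=(b(p)-1)/p$ and $r(p-1)=(1-b(p-1))/p$.*

*Proof.* Part (a) follows from $b(k-1)<1\le b(k)$. Part (b) follows from the product in (1), since $\kappa\le2k$ always and $\kappa<1/2$ for heavy nodes. For (c), substitute $\mu=(b(p)+1)/p$ in (1). ∎

### 4.2 Deterministic $(1+O(1/c))$-Approximation Schedule

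Let $\lambda^*=1$. A *lane* consists of $p$ nodes of integer target period $p$, probed in round robin with one slot per step. It incurs no penalty. After forming as many lanes as possible, we call the remaining nodes *leftovers*. They are light, and those of any one target period have total frequency below $1$.

**Lemma 3.** *Consider light nodes of total frequency $\rho$, partitioned into groups, and a periodic supply of slots that has $\rho t\pm\max(1,\rho)$ slots in the first $t$ steps. The slots can be filled so that a group $J$ of total frequency $\rho_J$, with target periods in $[p,p+\omega]$, has penalty rate*
$$O\big(\rho_J(\omega+1+1/\rho_J)^2/p^2\big).$$
*The leftovers of target period at least $K$ can be grouped so that these bounds sum to $O(K^{-1/3})$.*

*Proof.* Build a Huffman tree on the numbers $\rho_J$ by repeatedly merging the two smallest. Send the slots down the tree in time order. If a left child has a fraction $x$ of its parent's frequency, it gets $\lfloor xh\rfloor$ of the parent's first $h$ slots, for every $h$. Each group serves its nodes in round robin.

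In a Huffman tree an uncle has at least the frequency of its nephew, so frequencies at least double every two levels. The rounding errors reaching a leaf therefore total at most $2(1+\frac12+\cdots)=4$. Thus $J$ gets $j\rho_J/\rho\pm4$ of the first $j$ slots.

Slot $j$ occurs at time $j/\rho\pm(2+1/\rho)$, so the $h$-th slot of $J$ occurs at time $h/\rho_J\pm O(1+1/\rho_J)$. Every gap in $J$ has length $|J|/\rho_J\pm O(1+1/\rho_J)$, and $|J|/\rho_J\in[p,p+\omega]$. Lemma 2(a,b) gives the bound.

Let group $j$ contain the leftovers with $j^{3/2}\le p_i<(j+1)^{3/2}$. If it is nonempty, then $\omega=O(\sqrt j)$ and $\Omega(j^{-3/2})\le\rho_J\le O(\sqrt j)$. Its bound is $O(j^{-3/2})$. Summing over $j=\Omega(K^{2/3})$ finishes the proof. ∎

**Theorem 2.** *A cyclic schedule of cost at most $\mathrm{LB}(\lambda^*)+O(\lambda^*)\le(1+O(1/c))\,\mathrm{OPT}$ can be computed in polynomial time.*

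*Proof.* Run the lanes. The number of remaining slots per step equals the total frequency of the leftovers. Fill them by Lemma 3 with $K=1$, and apply (2) and Theorem 1. ∎

### 4.3 Deterministic $(1+\varepsilon/c)$-Approximation Schedule

**Theorem 3.** *There are an absolute constant $C$ and a deterministic algorithm that, for all $\pi$, $c$ and $\varepsilon\in(0,1]$, computes a cyclic schedule of cost at most $\mathrm{OPT}+\varepsilon\lambda^*$ in time $2^{O(\varepsilon^{-C})}\mathrm{poly}(\langle\pi\rangle)$. The algorithm has ratio $1+\varepsilon/c$.*

The proof takes several lemmas. Let $\lambda^*=1$, let $K$ be an integer larger than a suitable absolute constant, and set
$$\theta=K^{-3},\qquad A=K^{10},\qquad Q=K!,\qquad G=2^{A^2}.$$
We aim for additive error $O(K^{-1/3})$ in time $2^{K^{O(1)}}\mathrm{poly}(\langle\pi\rangle)$. Note that $G$ dominates every fixed power of $AQ$.

#### Flexible instances

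A node is *rare* if $p_i>K$. A node with integer $p_i\le K$ is *slowable* if $b_i(p_i)\le1+\theta$, and *hastenable* if $b_i(p_i-1)\ge1-\theta$. No node is both, because $b(p)\ge(1+2/K)\,b(p-1)$.

**Lemma 4.** *Suppose that (i) the rare nodes have total frequency at least $K+1$, or (ii) there are at least $4K^4$ slowable and at least $4K^4$ hastenable nodes. Then a schedule of excess $O(K^{-1/3})$ can be computed in polynomial time.*

*Proof.* A set of nodes with a common target period and total frequency $\rho$ is *served exactly* if it gets $\lfloor\rho t\rfloor$ slots in the first $t$ steps, in round robin. All its gaps then have length $\lfloor p_i\rfloor$ or $\lceil p_i\rceil$, so it has no penalty. Neither construction below leaves an idle slot.

(i) Serve exactly each of the at most $K+1$ classes of non-rare nodes. Set aside $K+1$ lanes of rare nodes, or all of them if there are fewer, and run the other rare lanes. The lanes set aside and the rare leftovers have total frequency $\rho\ge K+1$.

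The number of slots left for them by time $t$ lies in $[\rho t,\rho t+K+1)$. It is therefore nondecreasing in $t$, so no step is overfull. Apply Lemma 3, with each lane set aside as its own group. Each such lane contributes $O(K^{-2})$, and the leftovers contribute $O(K^{-1/3})$.

(ii) Put $h=K+2$. By pigeonhole, there is a *pool* of $m=2hk(k+1)$ slowable nodes with a common target period $k$. There are also $h\hat k(\hat k-1)$ hastenable nodes with a common target period $\hat k\ge2$. Probe the latter every $\hat k-1$ steps, using $h\hat k$ slots per step. This is $h$ more than their total frequency.

Serve the other non-rare classes outside the pool exactly, and run the rare lanes. Give the rare leftovers, of total frequency $\rho$, exactly $\lfloor\rho t\rfloor$ slots by time $t$, and fill these by Lemma 3.

The pool takes all other slots in round robin. Any $x$ consecutive steps contain $h(2k+1)x\pm h$ of them, so no step is overfull. Any $k$ consecutive steps contain at most $m$ pool slots, and any $k+1$ contain at least $m$. Hence all pool gaps have length $k$ or $k+1$. The pool and the hastened nodes have $O(K^2)$ gaps per step, each of penalty at most $\theta$ by Lemma 2(c). They contribute $O(1/K)$. ∎

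#### Rigid instances

Suppose Lemma 4 does not apply. If there are fewer than $4K^4$ slowable nodes, mark them and change the price to $1+\theta/2$. Otherwise, mark the hastenable nodes and change the price to $1-\theta/2$. Rescale so that the new price is $1$. Periods, penalties and excess now refer to this price, while the $p_i$ stay as they were.

Marked nodes, rare nodes and the node with nonintegral $p_i$ are *loose*. All others are *rigid*. Round each weight up to $\lceil8\log_2K\rceil+1$ significant bits, which changes it by a factor of at most $1+K^{-8}$. The following facts hold both before and after rounding.

Loose nodes are light, have $k_i=\Theta(p_i)$, and have total frequency $O(K^4)$. Rigid nodes have $k_i=p_i$ and
$$b(k-1)\le1-\theta/8,\qquad b(k)\ge1+\theta/8.$$
Define the *stretch* of a gap as $q(\ell)=\ell/k-1$. For rigid nodes,
$$r(\ell)\ge(b(k)-1)\,q(\ell),\qquad r(\ell)\ge\tfrac\theta8|q(\ell)|,\qquad r(\ell)=\Omega(\theta\pi\ell\,|\ell-k|). \tag{3}$$
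The first two bounds follow from Lemma 2(c) and convexity. For the third, $\kappa=(k+1)/b(k)$, and also $\kappa=(k-1)/b(k-1)$ when $k\ge2$. Thus $|\ell-\kappa|=\Omega(\theta\ell)$ for integers $\ell\ne k$, and (1) applies.

A gap of a rigid node is *regular* if $\ell=k$, and *irregular* otherwise. An irregular gap has penalty at least $1/A$.

Suppose we run some lanes of rigid nodes, including all those of period $1$, and $c_0$ slots per step remain. Round the target periods of the other nodes up to powers of two and pack them into these slots. Every gap then has length $O(k_i)$, and the excess is $O(c_0)$. Forming as many lanes as possible gives $c_0=O(K^4)$, so the optimal excess is $O(K^4)$.

**Lemma 5.** *A cyclic schedule within $O(1/K)$ of optimal for the rounded weights is within $O(1/K)$ of optimal for the unrounded weights.*

*Proof.* The mean age of a rigid node is $(k+1)/2$ plus the rate of $\ell(\ell-k)/2$ over its gaps. The loose nodes cost $O(K^4+X)$, where $X$ is the excess, by (1) and Lemma 2(a). By (3), rounding $\pi$ to $\pi'$ therefore changes the cost by
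$$\sum_{i\text{ rigid}}(\pi_i'-\pi_i)\frac{k_i+1}2\ \pm\ O\big(K^{-5}(K^4+X)\big).$$
Here $X$ may be measured in either instance. The sum does not depend on the schedule, and near-optimal schedules of either instance have $X=O(K^4)$ in that instance. ∎

We now work with the rounded weights. A *type* is the set of rigid nodes of one weight. There are $O(K^8\log K)$ types of period at least $2$, and their periods sum to at most $A$. From here on, lanes are formed within types, as many as possible. The schedule described before Lemma 5 then has $c_0\le A$. We call it the *base schedule*.

#### Three tools

**Lemma 6.** *Let $a\ge1$ be an integer, and consider nodes of weight at most $w/a^2$ with $\sum_i\sqrt{\pi_i}=W$. They can be replaced by fewer than $(1+1/a)W/\sqrt w+a$ nodes of weight $w$, called hosts, so that every cyclic schedule of the new instance yields one of the old instance with no larger cost.*

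*Proof.* Round $\sqrt{w/\pi_i}$ down to a number $g_i=a'2^j$, with integers $a\le a'<2a$ and $j\ge0$. This loses a factor of at most $1+1/a$.

Fix $a'$, and split the probes of each host into $a'$ tracks by their index modulo $a'$. By power-of-two packing, the nodes with this $a'$ fit into $\lceil\sum1/g_i\rceil$ hosts, with node $i$ taking every $g_i$-th probe of its host. Summing over $a'$ bounds the number of hosts.

By Cauchy–Schwarz, the mean age of $i$ is at most $g_i$ times that of its host. The nodes of one host satisfy $\sum\pi_ig_i\le w\sum1/g_i\le w$. ∎

**Lemma 7.** *Suppose an instance with fewer than $c$ heavy nodes has a cyclic schedule $\mathcal S$ of excess $X$ at price $1$. After adding a node of weight $\beta^2\le1/4$, the optimum is at most $\mathrm{cost}(\mathcal S)+O(\beta(1+X))$.*

*Proof.* Remove repeated probes. In every step, designate a slot that is idle or probes a light node. Give it to the new node with probability $\beta$, independently over steps. The new node costs $\beta$.

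Merging consecutive gaps $\ell_1,\ell_2,\dots$ adds $\pi\sum_{j<j'}\ell_j\ell_{j'}$ to the cost. Gaps $j<j'$ merge with probability at most $\beta^{j'-j}$, and only if both have a designated endpoint. Since $2\ell_j\ell_{j'}\le\ell_j^2+\ell_{j'}^2$, the expected increase is $O(\beta)$ times the rate of $\pi\ell^2$ over gaps with a designated endpoint. There are at most two such gaps per step, so Lemma 2(b) bounds this rate by $O(1+X)$. ∎

**Lemma 8.** *Let $M$ be a $0/1$ matrix with at most $A$ columns. Every integer vector $x$ is a sum $z+u$ of integer vectors with $Mz=0$ and $\|u\|_1\le G(1+\|Mx\|_\infty)$.*

*Proof.* Take a largest nonsingular square submatrix, with determinant $D$, so that $1\le|D|\le A!$. For each column outside it, Cramer's rule gives an integer null vector of $M$ with entry $D$ there and $0$ at the other outside columns. Subtract multiples of these vectors from $x$ until its outside entries are below $|D|$ in absolute value. Call the result $u$. Since $Mu=Mx$, Cramer's rule bounds its other entries by $A!\,(\|Mx\|_\infty+A\cdot A!)$. ∎

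#### The kernel

Choose $H=G^{10j}$ with $1\le j\le A^4$, and put $N=HG^{10}$, so that:

- no type of period at least $2$ has its number of lanes in $(H,N]$;
- the loose nodes with $H<k_i\le N$ have $\sum1/k_i\le A^{-3}$.

The intervals $(H,N]$ are disjoint for different $j$, so at most $A+O(K^4A^3)<A^4$ values of $j$ fail.

The *core* consists of the rigid nodes and the loose nodes with $k_i\le H$. Let $F$ be the set of nodes with $k_i>N$ if these have $\sum1/k_i>A^{-3}$, and let $F$ be empty otherwise. The remaining nodes are *minor*. They have $\sum\sqrt{\pi_i}\le4A^{-3}$. The *kernel* is obtained as follows.

1. Remove every node of weight above $N$. Each such node is a lane by itself. From each other type, remove all lanes beyond the first $N$. Every removed lane keeps its own slot, leaving $c'$ slots per step.
2. Replace $F$ by hosts, using Lemma 6 with $a=G$ and $\sqrt w=2G/N$.
3. Replace the minor nodes by one host of weight $A^{-4}$, using Lemma 6 with $a=1$.

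The kernel has $K^{O(1)}$ distinct weights. Its number of nodes, its weights and $c'$ are at most $2^{K^{O(1)}}$. It has fewer than $c'$ heavy nodes, because $c'$ is the total frequency left after step 1, and some node with $p_i>1$ survives that step.

Call a slot *spare* if it does not probe a core node.

**Lemma 9.** *Let $\mathcal S$ be a cyclic schedule of excess $O(K^4)$ without repeated probes. Let $e$ be the penalty rate of its core nodes and $s$ its rate of spare slots. Then the core nodes of the kernel have a cyclic $c'$-schedule with*
$$e'\le e+O(A^{-9}),\qquad s'=s\pm O(A^{-9}),$$
*in which the number of spare slots per step has period at most $HG^8$.*

*Proof.* Only core nodes are considered. Put $s_0=c-\sum_{\text{core}}1/k_i$. Then $|s_0|=O(K^4)$, and removing lanes does not change $s_0$. A node probed at rate $f$ has stretch rate $1/k-f$. Hence every cyclic schedule satisfies
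$$\text{rate of spare slots}=s_0+\text{rate of stretch}. \tag{4}$$
For a loose node, (1) gives $1\le r(\ell)+\mu\ell$, so $|q(\ell)|\le r(\ell)+O(\ell/k)$. Together with (3), this bounds the rate of $|q|$ in $\mathcal S$, and hence $s$, by $O(K^7)$.

A type of period at least $2$ is *large* if it has more than $N$ lanes, and its nodes are then called large. Rigid nodes of period $1$ are *unit* nodes. All other core nodes are *small*. By the choice of $H$, there are $O(AH)$ small nodes.

*Step 1: Good windows.* A gap *crosses* $t$ if it covers step $t+1$. Let $\nu=\sum_{\text{large}}1/k_i$. Define $Z_t$ as the sum of three terms:

- the sum of $\pi k(\ell+k)$ over gaps that cross $t$ and are irregular or belong to a small node;
- the number of irregular gaps whose closed time interval meets $[t-Q,t+Q]$;
- the sum, over the steps in $[t-Q,t+Q]$, of the absolute difference between $\nu$ and the number of large nodes probed.

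Let $t$ be uniform over a cycle of $\mathcal S$. The first term has mean equal to the rate of $\pi k\ell(\ell+k)$ over the gaps concerned. By Lemma 2, this quantity is $O(\ell+Hr(\ell))$ for small nodes and $O(KA\,r(\ell))$ for irregular gaps. The mean is therefore $O(AH)$. The second term has mean $O(QAe)$ by (3).

For the third term, the number of large nodes probed in a step exceeds $\nu$ by at most $s_0+\sum_{\text{small}}1/k_i$ plus the number of unit nodes not probed. The latter has mean at most $8e/\theta$. The mean number of large nodes probed is at least $\nu-8e/\theta$. So the mean absolute difference is $O(AH)$ per step. Altogether,
$$\mathbb E[Z_t]\le GH.$$

Let $L=QHG^3$, and let $I$ be the window of steps $t+1,\dots,t+L$. If a gap of length $\ell$ covers $x$ steps of $I$, assign to $I$ the fraction $x/\ell$ of its penalty and of its stretch. Let $e(I)$ and $q(I)$ be the totals. Let $s(I)$ count the spare slots of $I$, and put $Z(I)=Z_t+Z_{t+L}$. Then
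$$\mathbb E[e(I)]=eL,\qquad\mathbb E[q(I)]=(s-s_0)L,\qquad\mathbb E[s(I)]=sL,\qquad|q(I)|\le A(e(I)+L).$$

Call $I$ *good* if $e(I)\le GL$ and $Z(I)\le L$, and *bad* otherwise. By Markov's inequality, $\Pr[\text{bad}]=O(A/G)$.

A rigid node is *active* if it has an irregular gap crossing one of $t,\dots,t+L$, and *passive* otherwise. A good window has at most $Ae(I)+Z(I)\le2AGL<N$ active nodes. None has weight above $N$, since one irregular gap of such a node would make the window bad.

*Step 2: Phases.* Fix a good window. A *phase vector* has one coordinate for each large type and each residue modulo its period. Let $v$ count the large nodes by the time of their first probe after $t$. Let $v'$ count them by the time of their last probe up to $t+L$. In both, time is measured from $t$. Let $y$ be the contribution of the passive nodes, which is the same in $v$ and $v'$.

Let $\bar v$ have, in every coordinate of a type, the number of lanes of that type. Let $v^\circ$ have all coordinates equal to $N$.

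Let $M$ map a phase vector to the number of nodes of each type, and to the number of probes at each time modulo $Q$ if all these nodes were probed exactly periodically. The second and third terms of $Z_t$ and $Z_{t+L}$ show that
$$\|M(v-\bar v)\|_\infty,\ \|M(v'-\bar v)\|_\infty\le Z(I)+A.$$
By Lemma 8,
$$v=\bar v+z+u,\qquad v'=\bar v+z'+u',\qquad Mz=Mz'=0,$$
where $\|u\|_1,\|u'\|_1\le G(Z(I)+A+1)$.

The vector $z$ may be enormous, but subtracting it does not change the number of probes in any step. The *drift* $\Delta=z'-z=(v'-v)-(u'-u)$ has norm $O(AGL)$. We cannot afford to undo it, so we make it cancel.

Let $\sigma$ be the rotation of phase vectors caused by moving the time origin one step forward. Set
$$z_0=0,\qquad z_{j+1}=\sigma(z_j+\Delta).$$
Then $Mz_j=0$, and $\|z_j\|_1\le HG^5$ for $j\le Q$. The coordinates of $\Delta$ sum to zero within each type, and each period divides $Q$. Therefore
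$$z_Q=\sum_{j=1}^Q\sigma^j\Delta=0.$$

*Step 3: Rounds.* A *round* consists, for $j=0,\dots,Q-1$, of a *base segment* of $QH+1$ steps followed by a *copy* of $I$. Successive copies start $1$ step apart modulo $Q$.

The $j$-th base segment runs the base schedule on the core of the kernel, with one change. The lane nodes of large types are probed exactly periodically with phase vector $v^\circ+z_j$, measured from the start of the next copy. This is feasible because $Mz_j=0$ and $v^\circ+z_j\ge0$. The segment is long enough to probe every core node.

The $j$-th copy keeps the probe patterns of all small nodes and all active nodes of $I$. The other unit nodes of the kernel are probed in every step. The passive large nodes are replaced by exactly periodic ones with phase vector
$$y-(\bar v-v^\circ)-z+z_j=v^\circ+z_j+u-(v-y).$$
The right side is nonnegative, since its last three terms have total norm below $N$. The left side shows that each type has the right number of nodes. It also shows that each step has exactly as many spare slots as the corresponding step of $I$.

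The copy begins with phase vector $v^\circ+z_j+u$ and ends with $v^\circ+z_j+\Delta+u'$. Measured from the same origin, the base segments before and after it have vectors $v^\circ+z_j$ and $v^\circ+z_j+\Delta$. For $j=Q-1$, the latter is the first base segment of any round, because $z_Q=0$.

Nodes of one type are interchangeable. So at the two junctions we can connect the probe patterns in such a way that all but $O(\|u\|_1+\|u'\|_1+A)$ large nodes keep their phase.

A regular gap crossing a junction stays regular if its node keeps its phase or is a unit node. Consider any other crossing gap, of length $\ell$ and covering $x$ steps of $I$. It becomes a gap of length $x+O(k)$. By (1), convexity and $r(0)=1$, its new penalty is at most
$$r(x)+O(\pi k(x+k))\le\frac x\ell\,r(\ell)+1+O(\pi k(\ell+k)).$$
Its new stretch is within $O(1)$ of the stretch it assigned to $I$. These errors are $O(1)$ for a regular gap of a large node, and otherwise they total $O(Z(I))$.

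Inside a base segment, the penalty, the absolute stretch and the number of spare slots are $O(AQH)$. Hence a round has
$$\text{penalty}\le Q(e(I)+\xi),\qquad\text{stretch}=Q(q(I)\pm\xi),\qquad\text{spare slots}\le Q(s(I)+\xi),$$
where $\xi=O(G(Z(I)+H))$. Note that $\mathbb E[\xi]=O(L/G)$.

*Step 4: Mixing rounds.* Write $\Phi(I)=(e(I),q(I),s(I),Z(I))$. By Carathéodory's theorem, there are good windows $I_1,\dots,I_5$ and numbers $\gamma_h\ge0$ summing to $\Pr[\text{good}]$ with
$$\mathbb E[\mathbf 1_{\text{good}}\Phi(I)]=\sum_h\gamma_h\Phi(I_h).$$
Put $T=G^3QL\le HG^7$, and concatenate $\lfloor\gamma_hG^3\rfloor$ rounds of each $I_h$. Taking floors preserves the upper bounds above and changes the stretch by $O(AT/G^2)$.

Lengthen the very first base segment by $\lceil T/A^{10}\rceil$ steps. This adds $O(TA^{-9})$ penalty, absolute stretch and spare slots. The total length is $T(1\pm O(A^{-10}))$. One pass may permute nodes within types, so repeating it gives a cyclic schedule whose spare slots repeat after every pass.

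Let $e_b=\mathbb E[\mathbf 1_{\text{bad}}e(I)]/L$ and $q_b=\mathbb E[\mathbf 1_{\text{bad}}q(I)]/L$. The penalty rate $e''$ and spare rate $s''$ of this schedule satisfy
$$e''\le e-e_b+O(A^{-9}),\qquad s''\le s+O(A^{-9}),\qquad s''=s-q_b\pm O(A^{-9}). \tag{5}$$
The second bound counts spare slots directly, and the third uses (4).

*Step 5: Replacing the bad windows.* Bad windows are rare, but they may supply many spare slots. We recover these by *pausing* lanes. Leaving a lane idle for one step creates one spare slot and $k$ gaps of length $k+1$. By Lemma 2(c), their total penalty is $b(k)-1$, which we call the *charge* of the type. After a pause, the lane still has one node in each phase.

Put $\eta=\max(0,\,q_b-2A^{12}\Pr[\text{bad}])$. Each node contributes at most $L/k$ to $q(I)$. If the instance has fewer than $A^{12}$ lanes, then $\sum_{\text{core}}1/k_i\le2A^{12}$, and so $\eta=0$.

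Otherwise, select $A^{12}$ lanes of lowest charge, and let $\varphi\ge\theta/8$ be the largest selected charge. By (3), rigid nodes of charge at least $\varphi$ satisfy $r\ge\varphi q$. All other core nodes have $\sum1/k_i\le2A^{12}$. Thus
$$e(I)\ge\varphi\,(q(I)-2A^{12}L)$$
for every window. It follows that $\varphi\eta\le e_b$ and $\eta\le A$.

Insert $\lfloor\eta T\rfloor$ pauses into the selected lanes during the lengthened segment, where $z_0=0$ and the lanes run intact. If any pause is needed, then $\varphi\le eT<N-1$. Since also $A^{12}\le N$, the selected lanes can then be taken inside the kernel. There is room for $\Omega(A^2T/K)\ge\eta T$ pauses, kept at least $K+1$ steps from the ends of the segment and from each other within a lane.

The pauses add at most $e_b+O(A^{-9})$ to the penalty rate, and $\eta\pm O(A^{-9})$ to the spare rate. Now (5) gives $e'\le e+O(A^{-9})$ and $s'\ge s-O(A^{-9})$. The upper bound on $s'$ follows from the second part of (5) if $\eta=0$, and from the third if $\eta>0$. ∎

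**Lemma 10.** *The optimum of the kernel plus the cost of the removed lanes is at most $\mathrm{OPT}+O(1/A)$. The optimal excess of the kernel is $O(A)$.*

*Proof.* Take a cyclic $\mathcal S$ of cost at most $\mathrm{OPT}+1/A$, without repeated probes. By (2), its core costs $\sum_{\text{core}}\mu_i-c+s+e$. A lane costs exactly $k\mu-1$. So the schedule of Lemma 9 and the removed lanes together cost at most $O(A^{-9})$ more than the core of $\mathcal S$.

Suppose $F\ne\emptyset$, and let $W=\sum_F\sqrt{\pi_i}$. Then $A^{-3}<W=O(K^4)$. In $\mathcal S$, the nodes of $F$ are probed at rates $f_i$ with $\sum f_i\le s$. By Cauchy–Schwarz they cost at least
$$\sum_F\frac{\pi_i}{2f_i}\ge\frac{W^2}{2s}.$$
Being loose, they cost $O(K^4)$, and hence $s\ge A^{-7}$.

Serve the $m$ hosts of $F$ in round robin in the new spare slots. Their gaps are at most $m/s'+HG^8$, and $m\sqrt w\le(1+1/G)W+2G^2/N$. They therefore cost at most
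$$\frac{mw}2\Big(\frac m{s'}+HG^8+1\Big)\le(1+O(A^{-2}))\frac{W^2}{2s}+O(A/G)\le\frac{W^2}{2s}+O(1/A).$$

The schedule built so far has excess at most $e'+s'$ plus the cost of these hosts, which is $O(A)$. Lemma 7 with $\beta=A^{-2}$ adds the host of the minor nodes at cost $O(1/A)$. ∎

**Lemma 11.** *A cyclic schedule for the kernel, and an upper bound on its cost within $O(1/A)$ of the kernel's optimum, can be computed in time $2^{K^{O(1)}}$.*

*Proof.* Put $R=A^2$. At step $t$, a time $0\le x<t$ is a *checkpoint* if $x=0$ or $t-x\le R\,2^j$, where $2^j$ is the largest power of two dividing $x$. There are $O(R\log(t+1))$ checkpoints, and a time that ceases to be one never becomes one again.

Stamp each node with the latest checkpoint not after its last probe. The stamp at step $t+1$ is determined by the stamp at step $t$ and by whether the node is probed. Call $t$ minus the stamp the *stamped age*.

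The stamped age is at least the age $\tau$, with equality if $\tau\le R$. If $\tau>R$, take the least $j$ with $\tau\le2^j(R-1)$. Rounding the last probe time down to a multiple of $2^j$ gives a checkpoint. So the stamped age is at most $(1+O(1/R))\tau$.

Run a near-optimal cyclic schedule of the kernel from a random phase. Stamping raises its expected cost per step by at most $O(1/R)$ times the rate of $\pi\ell^2$ over gaps with $\ell>R$. If $\ell>4k$, then $\pi\ell^2\le6r(\ell)$. Otherwise the node is not rigid and $\pi\ell^2=O(\ell/k)$. Such nodes, hosts included, have $\sum1/k_i=O(K^4)$. By Lemma 10, the increase is $O(A/R)=O(1/A)$.

Now minimize the total stamped cost over a horizon of $T'$ steps by dynamic programming. A state records the time and the number of nodes of each weight and stamp. A transition chooses how many of each to probe. Some $T'=2^{K^{O(1)}}$ makes the loss in Lemma 1 at most $1/A$. States and transitions then consist of $K^{O(1)}$ integers of $K^{O(1)}$ bits each, which gives the running time. ∎

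**Proof of Theorem 3.** If Lemma 4 applies, return its schedule. It costs at most $\mathrm{LB}(\lambda^*)+O(K^{-1/3})\lambda^*$.

Otherwise, build the kernel and solve it by Lemma 11. Expand the hosts by Lemma 6 and restore the removed lanes. By Lemmas 10 and 5, the result costs at most $\mathrm{OPT}+O(1/K)\lambda^*$ in the original units.

In both cases the estimates are explicit and provide the number $V$ of Definition 3. The probes of a given step are obtained from the kernel's table, residue computations, and the trees of Lemma 3. Take $K$ to be a sufficiently large constant multiple of $\lceil\varepsilon^{-3}\rceil$, and use $\lambda^*\le\mathrm{OPT}/c$. ∎

Setting $\varepsilon=(\log_2n)^{-1/C}$ gives the following.

**Corollary 1.** *For an absolute constant $\alpha>0$, ratio $1+1/(c\log_2^\alpha n)$ is achievable in polynomial time.*

### 4.4 On the Limits of Approximation

We use the following result [11, Theorem 1.1 and Lemma 2.2]. Given positive integers $a_1,\dots,a_m$ in unary with $\sum_i1/a_i=1$, it is NP-complete to decide whether there are pairwise disjoint residue classes modulo $a_1,\dots,a_m$.

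**Theorem 4.** *Let $c=c(n)$ be any polynomial-time computable function with $1\le c\le n/2$.*

(i) *Unless $\mathrm P=\mathrm{NP}$, no algorithm has ratio $1+\varepsilon/c$ in time polynomial in $\langle\pi\rangle$ and $1/\varepsilon$.*

(ii) *Unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$, there is an $\alpha'$ such that no polynomial-time algorithm has ratio $1+1/(c\log_2^{\alpha'}n)$.*

*Proof.* Let $B=\max_ia_i\ge m$ and $n\ge2B$. Append $c-1$ numbers $a_i=1$, and put $\pi_i=2/a_i^2$. At price $1$ we have $k_i=a_i$ and $r_i(\ell)=(\ell/a_i-1)^2$. The lower bound is
$$V_0=c+\sum_i1/a_i^2\le2c.$$
On a yes-instance, the residue classes give a schedule of cost $V_0$.

On a no-instance, consider any cyclic schedule. Every window of $B^2$ steps has a step covered by a gap with $\ell\ne a_i$. Otherwise the appended nodes fill $c-1$ slots in each step of the window, and the others follow residue classes that are disjoint within it. Two intersecting classes meet in any $B^2$ consecutive steps, so these classes would be disjoint everywhere.

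A gap of length $\ell$ meets at most $\ell+B^2$ windows. If $\ell\ne a_i$, its penalty is at least $1/B^2$, and at least $\ell^2/(4B^2)$ when $\ell>2B$. In both cases it is at least $(\ell+B^2)/(3B^4)$. Hence the optimum is at least $V_0+1/(3B^4)$.

Pad the instance to $n$ nodes with weights whose square roots sum to at most a sufficiently small constant times $B^{-4}$. By Lemma 6 with $a=1$ and Lemma 7, a yes-instance now has optimum at most $V_0+1/(10B^4)$. The optimum of a no-instance does not decrease. So ratio $1+\varepsilon/c$ with $\varepsilon\le1/(20B^4)$ distinguishes the two cases.

Taking $n=2B$ proves (i). For (ii), take the least $n\ge2B$ with $\log_2^{\alpha'}n\ge20B^4$. The assumed algorithm then decides the instance in time $2^{O(B^{4/\alpha'})}\mathrm{poly}(B)$. If this is possible for every $\alpha'$, the stated inclusion follows. ∎

The unpadded no-instance $(2,3,6)$ has $\sum_i1/k_i=c$ at price $1$, so $V_0=\max_\lambda\mathrm{LB}(\lambda)$. For every $c$, its optimum exceeds this bound by a factor $1+\Omega(1/c)$. Theorem 2 is thus tight, up to the constant, as a comparison with the relaxation.

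### 4.5 On an Adaptive Algorithm for Optimal Schedules

Now let $\pi$ be fixed but unknown. The schedule $\mathcal A$ works in epochs $j=1,2,\dots$, each with three parts.

1. Probe $1,\dots,n$ in turn. When $i$ is probed, at the deterministic time $t_i$, set $\tilde\pi_i=(Y_i+1)/t_i$, where $Y_i$ counts all items found at $i$ so far.
2. Apply Theorem 3 to $\tilde\pi$ with $\varepsilon_j=(\log_2(j+1))^{-1/C}$.
3. Run the resulting cyclic schedule for $2^j$ steps from a uniformly random phase.

**Theorem 5.** *For every $\pi$ and $c$, $\mathrm{cost}(\mathcal A)=\mathrm{OPT}$. The expected computation at step $t$ is polynomial in $n$, $\log t$ and $\log(1+\Pi)$.*

*Proof.* The time bound follows from Theorem 3 and $j=O(\log t)$.

Let $\bar\tau_i$ be the mean age of $i$ in the schedule of epoch $j$. Put $U_j=\sum_i\pi_i\bar\tau_i$ and
$$\zeta_j=\max_i\frac{\pi_i}{\tilde\pi_i}\cdot\max_i\frac{\tilde\pi_i}{\pi_i}.$$
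Cost is linear in the weights, so $U_j\le\zeta_j(1+\varepsilon_j)\,\mathrm{OPT}$.

Each $Y_i$ is binomial or Poisson with mean $\pi_it_i$, so $\zeta_j\to1$ in probability. The ratios $\tilde\pi_i/\pi_i$ have bounded fourth moments. So do the ratios $\pi_i/\tilde\pi_i$, which never exceed $\pi_it_i$ and exceed $2$ with probability at most $e^{-\pi_it_i/8}$. Hence $\mathbb E[\zeta_j^2]$ is bounded and $\mathbb E[\zeta_j]\to1$.

Condition on the history before part 3. Actual ages exceed those of the randomly shifted cyclic schedule by at most $n$, and only until the node's first probe. That probe takes $\bar\tau_i$ steps in expectation. So the first $x$ steps of part 3 have expected cost at most $(x+n)U_j$. Part 1 of the next epoch has expected cost at most $nU_j+2n^2\Pi$.

There are $O(\log t)$ epochs by time $t$. Averaging over time gives $\mathrm{cost}(\mathcal A)\le\limsup_j\mathbb E[U_j]\le\mathrm{OPT}$. ∎
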